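# A Comparison Principle for the Risk-Sensitive Bahncard Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An operator who faces peak charges for electricity cares about the worst outcomes of a randomized schedule as well as its mean. Himmelreich, Christianson, and Wierman model this situation as a Bahncard problem under the Conditional Value-at-Risk (CVaR), and describe optimal algorithms by delay differential equations. We show that one application of Grönwall's inequality explains why such algorithms are optimal. This gives (1) a short proof of their characterization of the best algorithm supported on $[0,1]\cup\{\infty\}$, which also yields uniqueness and allows competing algorithms with atoms; and (2) for unrestricted purchase times, a proof that the equation making the adversary indifferent has a valid CDF as a solution at exactly one competitive ratio, and that this CDF is the only optimal algorithm.

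## 1. INTRODUCTION

In peak-aware energy scheduling [11], a large one-off payment makes later consumption cheaper, and it must be timed without knowledge of future demand. The Bahncard problem [6] isolates this decision. Randomizing the payment time lowers the expected cost but can produce expensive runs, which has led to work on tail constraints [5, 4] and on the CVaR-competitive ratio [3].

For ski rental, Christianson et al. [3] showed that the inverse CDF of the CVaR-optimal strategy solves a delay differential equation. Their proof studies an unknown optimizer. It uses a separately constructed algorithm with ratio below 2 (their Theorem 6), structural lemmas showing that the optimizer leaves the adversary indifferent (Lemmas 16 and 19), and lemmas showing that its CDF is continuous and strictly increasing (Lemmas 20 and 21). Himmelreich, Christianson, and Wierman [7, 8] extended the characterization to Bahncard strategies supported on $[0,1]\cup\{\infty\}$. This is their first main result [7, Theorem 3.1]. For unrestricted support they obtained a conditional theorem [7, Theorem 3.3], leaving open the existence and uniqueness of a ratio at which their equation produces a valid CDF.

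Our main goal is to *prove [7, Theorem 3.1] without any structural analysis of an optimizer*. We start from the solution of the equation and show that any strategy that does at least as well must equal it. Our second goal is to *treat unrestricted support unconditionally*, with the same lemma.

Several ingredients are borrowed. For expected cost, Lotker et al. [9] subtract the discounted rate to reduce to ski rental, and show that it is best to buy as fast as the target ratio permits. Greedy constructions of this kind also underlie [5, 4]. Our evaluation of the candidate through its inverse CDF follows [3, Lemma 5]. What we add is the observation that the Rockafellar–Uryasev formula [10] turns a comparison of two CVaRs into a linear integral inequality between two CDFs.

We have worked from the extended abstract [7]. The full version [8] was not available to us, so our comparison of methods is with [3]. The statement of [7, Theorem 3.1] is complete, and we prove all of it. The equation behind [7, Theorem 3.3] is not printed there, so for unrestricted support we derive the indifference equation ourselves and have not checked it against the one in [8]. We do not revisit the closed-form or learning-augmented bounds of [7].

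## 2. BACKGROUND

Fix $\delta\in[0,1)$ and $\beta\in(0,1)$, and put $m:=1-\delta$.

**Definition 2.1.** *For a bounded random variable $Y$, let $\mathrm{CVaR}_\delta[Y]:=\frac1m\int_\delta^1F_Y^{-1}(u)\,du$, the average of $Y$ over its worst outcomes of total probability $m$.*

CVaR is translation equivariant, positively homogeneous, subadditive, and at least the mean [1]. The Rockafellar–Uryasev formula [10] states that
$$m\,\mathrm{CVaR}_\delta[Y]=\min_{t\in\mathbb R}\big\{mt+\mathbb E(Y-t)^+\big\},\tag{1}$$
and that every $\delta$-quantile of $Y$ attains the minimum. We import no results about online algorithms.

A *strategy* is a random purchase time $X\in[0,\infty]$. We identify it with its CDF $F$, which vanishes on $(-\infty,0)$, and write $p_F:=\mathbb P(X=\infty)$. The card costs $C$ and lowers the running cost from $1$ to $\beta$. Measure time and money in units of $C/(1-\beta)$. For a duration $s$, the online and offline costs are then
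$$\mathrm{ALG}(s)=\beta s+(1-\beta)c(X,s),\qquad \mathrm{OPT}(s)=\beta s+(1-\beta)\min(s,1),$$
where $c(x,s)=1+x$ if $x\le s$, and $c(x,s)=s$ otherwise.

**Definition 2.2** ([3]). *The $\delta$-CR of a strategy is $\sup_{s>0}\mathrm{CVaR}_\delta[\mathrm{ALG}(s)]/\mathrm{OPT}(s)$.*

We always write a ratio as $\alpha=1+(1-\beta)\varepsilon$, and define the *risk* and the *budget* by
$$R_F(s):=\mathrm{CVaR}_\delta[c(X,s)],\qquad B_\varepsilon(s):=\min(s,1)+\varepsilon\,\mathrm{OPT}(s).$$
The ratio at $s$ is at most $\alpha$ exactly when $R_F(s)\le B_\varepsilon(s)$, and the equality cases correspond. For $0<\varepsilon<1$, the budget is $(1+\varepsilon)s$ on $[0,1]$ and has slope $\beta\varepsilon$ afterwards. Hence it is concave and $B_\varepsilon(s)\le s+\varepsilon$.

Long durations constrain the probability of never buying. For $0<\varepsilon<1$ we have:

- **(A)** If $R_F\le B_\varepsilon$ everywhere, then $p_F\le m\beta\varepsilon$. The same holds with both inequalities reversed.
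- **(B)** If $p_F\le m\beta\varepsilon$, $F$ is constant on $[a,\infty)$, and $R_F(a)\le B_\varepsilon(a)$, then $R_F\le B_\varepsilon$ on $[a,\infty)$.

For (A), note that $c(X,s)/s\to\mathbf 1_{X=\infty}$ in $L^1$ as $s\to\infty$. By (1), $R_F(s)/s\to\min(1,p_F/m)$, while $B_\varepsilon(s)/s\to\beta\varepsilon<1$. For (B), we have $c(X,s)=c(X,a)+(s-a)\mathbf 1_{X=\infty}$ almost surely, so subadditivity gives $R_F(s)\le R_F(a)+(s-a)\beta\varepsilon\le B_\varepsilon(s)$.

## 3. RESULTS

Our first theorem contains [7, Theorem 3.1].

**Theorem 3.1.** *For $\alpha>1$, let $\phi$ be the continuous function with*
$$\phi(z)=\log\Big(1+\frac{z(1-\beta)}{(\alpha-1)(1-\delta)}\Big)\quad\text{for }0\le z\le1-\delta,$$
$$\phi'(z)=\frac{1-\beta}{(1-\delta)(\alpha-\beta)}\big[\phi(z)-\phi(z-(1-\delta))\big]\quad\text{for }z>1-\delta.$$
*Among all strategies supported on $[0,1]\cup\{\infty\}$, exactly one minimizes the $\delta$-CR, and it is continuous. If $\alpha$ is its $\delta$-CR, then its mass at infinity is $p_\infty=\beta(1-\delta)(\alpha-1)/(1-\beta)$, and its inverse CDF is $\phi:[0,1-p_\infty]\to[0,1]$.*

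The proof rests on the following lemma. It says that a strategy that stays within the budget cannot buy sooner than one that exhausts it.

**Lemma 3.2 (Comparison).** *Let $0<\varepsilon<1$, and let $F,G$ be strategies with $R_F\le B_\varepsilon\le R_G$ on $(0,S]$. Then $F\le G$ on $[0,S]$. If also $F(S)=G(S)$, then $F=G$ on $[0,S]$.*

*Proof.* Since $c(X,s)\le1+s$, we may take $t=1+s-r$ with $r\ge0$ in (1). Splitting according to whether $X\le s$,
$$\mathbb E\big(c(X,s)-t\big)^+=\int_{s-r}^s\big(F(s)-F(x)\big)\,dx+\big(1-F(s)\big)(r-1)^+.$$
Therefore $mR_F(s)=\min_{r\ge0}\Phi_F(s,r)$, where
$$\Phi_F(s,r):=\min(r,1)F(s)-\int_{s-r}^sF+(r-1)^++m(1+s-r)\ \ge\ m(1+s-r).\tag{2}$$

Fix $s\in(0,S]$ and let $r$ minimize $\Phi_F(s,\cdot)$. From $1+s-r\le R_F(s)\le s+\varepsilon$ we get $r\ge1-\varepsilon$. Moreover $\Phi_G(s,r)\ge mR_G(s)\ge mR_F(s)=\Phi_F(s,r)$. With $h:=G-F$, this reads
$$\min(r,1)\,h(s)\ge\int_{s-r}^sh.\tag{3}$$
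So the negative part of $h$ satisfies $(1-\varepsilon)h^-(s)\le\int_0^sh^-$. Grönwall's inequality gives $h\ge0$ on $(0,S]$, and right-continuity gives $h(0)\ge0$.

If $h(s)=0$ for some $s\in(0,S]$, then (3) and right-continuity force $h=0$ on $[s-(1-\varepsilon),s]$. Starting from $S$, finitely many such steps cover $[0,S]$. ∎

*Proof of Theorem 3.1.* **The candidate.** In terms of $\varepsilon$, the function $\phi=\phi_\varepsilon$ equals $\log(1+z/(m\varepsilon))$ on $[0,m]$, and afterwards satisfies $m(1+\varepsilon)\phi'(z)=\phi(z)-\phi(z-m)$. On each successive interval of length $m$ this is a linear ODE, so $\phi$ exists, is unique, and is jointly continuous in $(\varepsilon,z)$. It is strictly increasing, because at a first zero of $\phi'$ we would still have $\phi(z)>\phi(z-m)$. It also satisfies
$$\big(m\varepsilon+\min(z,m)\big)\phi(z)=\int_{(z-m)^+}^z\big(1+\phi(u)\big)\,du,\tag{4}$$
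since both sides vanish at $0$ and have equal derivatives for $z\ne m$.

For $z>0$ the right side of (4) is less than $\min(z,m)(1+\phi(z))$, so $\phi_\varepsilon<1/\varepsilon$. Thus $\phi_\varepsilon(1-m\beta\varepsilon)$ is below $1$ at $\varepsilon=1$. It tends to infinity as $\varepsilon\downarrow0$, being at least $\phi_\varepsilon(m(1-\beta))=\log(1+(1-\beta)/\varepsilon)$. We can therefore fix $\varepsilon\in(0,1)$ such that
$$\phi(L)=1,\qquad\text{where } L:=1-m\beta\varepsilon.$$
Let $G$ be the strategy that draws $U$ uniformly from $[0,1]$, buys at time $\phi(U)$ if $U\le L$, and otherwise never buys. It has a density on $[0,1]$, and $p_G=m\beta\varepsilon$.

**Its ratio.** Let $s=\phi(z)\in(0,1]$. The cost $c$ equals $1+\phi(U)\ge s$ if $U\le z$, and equals $s$ otherwise. The worst outcomes of total probability $m$ are thus those with $(z-m)^+\le U\le z$, together with probability $(m-z)^+$ of outcomes costing $s$. By (4),
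$$mR_G(s)=\int_{(z-m)^+}^z(1+\phi)+(m-z)^+s=m(1+\varepsilon)s.$$
So $R_G=B_\varepsilon$ on $(0,1]$, and $R_G\le B_\varepsilon$ afterwards by (B). The $\delta$-CR of $G$ is exactly $\alpha=1+(1-\beta)\varepsilon$.

**Optimality.** Let $F$ be supported on $[0,1]\cup\{\infty\}$ with $\delta$-CR at most $\alpha$. By (A), $F(1)=1-p_F\ge L=G(1)$. Lemma 3.2 with $S=1$ gives $F=G$. ∎

### Unrestricted purchase times

We now drop the support restriction. Write $F^{-1}(z)=\inf\{x\ge0:F(x)\ge z\}$, and recall that $B_\varepsilon'$ equals $1+\varepsilon$ before time $1$ and $\beta\varepsilon$ after it. Consider the delay differential equation
$$F'(s)=\begin{cases}\dfrac{mB_\varepsilon'(s)}{s-F^{-1}(F(s)-m)}&\text{if }F(s)-F(s-1)>m,\\[2ex] mB_\varepsilon'(s)-1+F(s)&\text{if }F(s-1)>\delta,\\[1ex] mB_\varepsilon'(s)-m+F(s)-F(s-1)&\text{otherwise.}\end{cases}\tag{5}$$
A *valid solution* is a locally absolutely continuous CDF with $F(0)=0$, possibly with mass at infinity, that satisfies (5) for almost every $s>0$. The first two cases are disjoint because $F\le1$.

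**Theorem 3.3.** *Let $\alpha^*=1+(1-\beta)\varepsilon^*$ be the infimum of the $\delta$-CR over all strategies. Equation (5) has a valid solution if and only if $\varepsilon=\varepsilon^*$. This solution is unique, and it is the only strategy with $\delta$-CR $\alpha^*$.*

*Proof.* Theorem 3.1's construction gives $\varepsilon^*<1$. Next, $c(x,\frac12)+c(x,2)\ge2$ for all $x$, and CVaR dominates the mean, so $R_F(\frac12)+R_F(2)\ge2$ for all $F$. Since $B_\varepsilon(\frac12)+B_\varepsilon(2)\le\frac32+\frac52\varepsilon$ for $\varepsilon\ge0$, we get $\varepsilon^*\ge\frac15$.

**Step 1: equation (5) says that $R_F=B_\varepsilon$.** Let $F$ be a locally absolutely continuous CDF with $F(0)=0$. The function $\Phi_F(s,\cdot)$ is convex, being the objective in (1). Its derivative is $F(s)-F(s-r)-m$ for $r<1$, and $\delta-F(s-r)$ for $r>1$. In the three cases of (5) it is therefore minimized at, respectively,
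$$r=s-F^{-1}(F(s)-m)\in(0,1),\qquad r=s-F^{-1}(\delta)>1,\qquad r=1.$$

By (2), $|\Phi_F(s,r)-\Phi_F(s',r)|\le|F(s)-F(s')|+|s-s'|$ for every $r$, so $R_F$ is locally absolutely continuous. Take $s$ at which $F$ and $R_F$ are differentiable, and let $r$ be the minimizer above. The function $\Phi_F(\cdot,r)$ lies above $mR_F$ and touches it at $s$, so their derivatives agree:
$$mR_F'(s)=\min(r,1)F'(s)-F(s)+F(s-r)+m.$$
Substituting the three values of $r$ shows that (5) is the equation $R_F'=B_\varepsilon'$. As $R_F(0)=0=B_\varepsilon(0)$, the CDF $F$ is a valid solution exactly when $R_F=B_\varepsilon$.

**Step 2: if $R_F\le B_{\varepsilon^*}\le R_G$ everywhere, then $F=G$.** Lemma 3.2 gives $h:=G-F\ge0$. By (A), $p_F\le m\beta\varepsilon^*\le p_G$, so $h(s)\to0$ as $s\to\infty$.

Since $p_F<m$, there is a finite $y>0$ with $F(y)>\delta$. For $s\ge y+1$, every $\delta$-quantile of the cost $c$ under $F$ is at most $1+y$. Thus (3) holds with some $r\ge s-y\ge1$, and $h(s)\ge\int_y^sh$. Letting $s\to\infty$ and using right-continuity gives $h=0$ on $[y,\infty)$. Lemma 3.2 with $S=y$ gives $h=0$ on $[0,y]$.

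It now suffices to find a Lipschitz CDF $G^*$ with $G^*(0)=0$ and $R_{G^*}=B_{\varepsilon^*}$. Such a $G^*$ is optimal, and it is a valid solution by Step 1. Step 2 shows that every optimal strategy equals $G^*$. Finally, a valid solution $G$ for any $\varepsilon$ has $R_G=B_\varepsilon$, which forces $\varepsilon\ge\varepsilon^*$. Step 2 with $F=G^*$ then gives $G=G^*$, and so $\varepsilon=\varepsilon^*$.

**Step 3: a greedy strategy for each budget.** Fix $\eta\in(0,1-\varepsilon^*)$ and consider $\varepsilon\in(0,1-\eta)$. Let $\mathcal C$ be the set of continuous CDFs with $F(0)=0$, allowing mass at infinity. For $F\in\mathcal C$ and $s\ge0$, define
$$T_\varepsilon F(s):=\max_{r\ge\eta}\Big\{F(s)+\frac{mB_\varepsilon(s)-\Phi_F(s,r)}{\min(r,1)}\Big\}=\max_{r\ge\eta}\frac{\int_{s-r}^sF-(r-1)^++m(B_\varepsilon(s)-1-s+r)}{\min(r,1)}.$$
The maximum is attained because the expression is continuous in $r$ and nonincreasing for $r\ge1+s$. For $r\le\eta$, (2) gives $\Phi_F(s,r)>m(s+\varepsilon)\ge mB_\varepsilon(s)$. Consequently,
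$$T_\varepsilon F(s)-F(s)\ \text{ and }\ B_\varepsilon(s)-R_F(s)\ \text{ have the same sign }(+,\,0,\text{ or }-).\tag{6}$$
In particular $T_\varepsilon F(0)=0$. The second expression for $T_\varepsilon F$ shows that it is $(2/\eta)$-Lipschitz in $s$. Since $\mathrm{OPT}(s)\le s$, it also shows that
$$|T_\varepsilon F(s)-T_{\tilde\varepsilon}\tilde F(s)|\le\frac1\eta\int_0^s\big(|F(x)-\tilde F(x)|+|\varepsilon-\tilde\varepsilon|\big)\,dx.\tag{7}$$

Define a map from $\mathcal C$ to itself by
$$M_\varepsilon F(s):=\min\Big\{1,\ \max_{0\le u\le s}T_\varepsilon F(u)\Big\}.$$
Following Bielecki [2], give $\mathcal C$ the complete metric $d(F,\tilde F)=\sup_{s\ge0}e^{-2s/\eta}|F(s)-\tilde F(s)|$. By (7),
$$d(M_\varepsilon F,M_{\tilde\varepsilon}\tilde F)\le\tfrac12\big(d(F,\tilde F)+|\varepsilon-\tilde\varepsilon|\big).$$
So $M_\varepsilon$ has a unique fixed point $G_\varepsilon$. It is Lipschitz in $s$, and $d(G_\varepsilon,G_{\tilde\varepsilon})\le|\varepsilon-\tilde\varepsilon|$. The strategy $G=G_\varepsilon$ has two properties:

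- **(i)** If $p_G>0$, then $R_G\ge B_\varepsilon$ everywhere.
- **(ii)** If $p_G\le m\beta\varepsilon$, then $R_G\le B_\varepsilon$ everywhere.

For (i), we have $G<1$, hence $G\ge T_\varepsilon G$, and (6) applies.

For (ii), suppose that the open set $\{T_\varepsilon G<G\}=\{R_G>B_\varepsilon\}$ has a component $(a,b)$. By continuity and (6), $R_G=B_\varepsilon$ at its finite endpoints. Also, $G$ is constant on $[a,b)$. Indeed, if $G(s)>G(a)$ for some $s\in(a,b)$, then the maximum of $T_\varepsilon G$ over $[0,s]$ is attained at some $u\in(a,s]$. There $T_\varepsilon G(u)\ge G(s)\ge G(u)$, which is impossible.

If $b=\infty$, we contradict (B). If $b<\infty$, then $c(X,s)$ is almost surely affine in $s\in[a,b]$, so $R_G-B_\varepsilon$ is convex on $[a,b]$. It vanishes at both ends and so cannot be positive between them. This proves (ii).

**Step 4: approach $\varepsilon^*$ from both sides.** For $\varepsilon<\varepsilon^*$, no strategy stays within the budget, so (ii) gives $G_\varepsilon\le1-m\beta\varepsilon$. Letting $\varepsilon\uparrow\varepsilon^*$ shows that $G^*:=G_{\varepsilon^*}$ has $p_{G^*}>0$. By (i), $R_{G^*}\ge B_{\varepsilon^*}$.

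For $\varepsilon\in(\varepsilon^*,1-\eta)$, some strategy $F$ has $R_F\le B_\varepsilon$. Either $p_{G_\varepsilon}=0$, or (i) and Lemma 3.2 give $G_\varepsilon\ge F$. In both cases $p_{G_\varepsilon}\le p_F\le m\beta\varepsilon$, using (A). So $G_\varepsilon\le T_\varepsilon G_\varepsilon$ by (ii) and (6). By (7), this inequality survives the limit $\varepsilon\downarrow\varepsilon^*$, and (6) gives $R_{G^*}\le B_{\varepsilon^*}$. ∎

A natural next question is whether a similar comparison identifies the optimal trade-off between consistency and CVaR-robustness in the learning-augmented setting of [7].
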